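# WHAT THE SLOPE HEURISTIC ESTIMATES WHEN THE SEGMENTS FILL THE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance-profile change-point detection calibrates its penalty by regressing the optimal loss on model complexity, up to the largest number of segments allowed by a minimum length $\ell$. We ask what this regression estimates. For growing $\ell$, we show that the loss curve is governed by a Brownian segmentation problem with a singularity at saturation. Giving up a fraction $x$ of the possible segments improves the fit by an amount of order $\sigma\sqrt{x}\log^{3/4}(1/x)$, where $\sigma$ is the Hilbert–Schmidt norm of the noise covariance. As a result, one fitted coefficient is exactly zero with probability tending to one, and we determine the limit and the order of the other. The known sufficient condition on the penalty therefore fails. We nevertheless prove that the fully data-driven procedure recovers the number and locations of the changes, under a condition on its tuning. For fixed $\ell$, every tuning gives false detections for some i.i.d. sequence.

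## 1 INTRODUCTION

Penalized least squares segmentation needs penalty constants that depend on the unknown noise. The slope heuristic (Birgé & Massart, 2007) reads them from the data. It treats the optimal loss of large models as an affine function of their complexity and doubles the fitted slopes. Lebarbier (2005) and Baudry et al. (2012) developed its implementation, and Arlot et al. (2019) used a two-slope regression for kernel change-point detection.

Theory covers little of this practice. The basic validity theorem in the survey of Arlot (2019, Section 2.5) concerns the dimension jump rather than the regression, and it excludes exponentially large model collections. Large collections and identification of the true model both appear among that survey's open problems. Garreau & Arlot (2018) prove consistency of kernel segmentation when a suitable constant is supplied.

Anonymous (2027) applies the two-slope regression to distance profiles (Dubey et al., 2024), in a procedure called DPDCP. Its experiments remove the upper bound on the number of changes: segments have length at least $\ell$, and the regression runs up to $\lfloor n/\ell\rfloor$ segments. We call this endpoint *saturation*. Near it the boundaries can hardly move, although the regressor $\log\binom{n-1}{K}$ counts them as free. What, then, do the fitted slopes measure, and can the resulting procedure be consistent?

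In this paper, we answer both questions. Theorem 1 finds the singularity of the loss curve at saturation, with matching bounds and absolute constants. Theorem 2 derives the behavior of the fitted coefficients. Theorem 3 gives consistency, and Theorem 4 shows what goes wrong for fixed $\ell$. We know of no earlier limit theorem or consistency theorem for slope regression in change-point detection.

The closest statistical result is Theorem 4 of Anonymous (2027), an oracle inequality on a calibration event whose probability is left unevaluated. The closest probabilistic results concern linear functionals of planar noise. The exponent $3/4$ was discovered in matching problems (Shor, 1986; Rhee & Talagrand, 1988; Leighton & Shor, 1989), and it recurs in random field models (Ding & Wirth, 2023; Otto et al., 2025). Martin (2004) found a square-root edge law for directed percolation. We borrow the ellipsoid argument of Talagrand (1994) and the multiscale triangle construction of the matching literature. The new steps are to find this geometry in least squares segmentation and to carry both arguments to a quadratic, Hilbert-valued objective.

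## 2 METHODOLOGY

### 2.1 Distance-Profile Least Squares Criterion

Let $X_1,\dots,X_n$ take values in a separable metric space $(\Omega,d)$, and put $Y_i(w,t)=\mathbb I\{d(w,X_i)\le t\}$. Let $\|\cdot\|_n$ be the norm of $L^2(H_n)$, where
$$H_n=\frac1{n^2}\sum_{m,r=1}^n\delta_{X_m}\otimes\nu_{X_m,X_r}.$$
There are two weighting schemes.

**(H1)** $\nu_{w,z}$ is the point mass at $d(w,z)$.

**(H2)** $\nu_{w,z}$ is uniform on $[0,\varrho]$, where $\varrho\in(0,\infty)$ is the diameter of the support of the observations.

For a partition $T$ of $\{1,\dots,n\}$ into intervals, define
$$\mathrm{RSS}(T)=\sum_{J\in T}\sum_{i\in J}\|Y_i-\bar Y_J\|_n^2.$$
Under (H1), $\mathrm{RSS}/n$ is the normalized cost computed by Anonymous (2027). Under (H2), the two differ by a positive factor common to all $T$, which tends to one and does not affect the selected partition.

### 2.2 Slope Calibration up to Saturation

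Fix $\alpha>0$ and $f\in(0,1)$, and put $N=n/\ell$. A partition is *feasible* if all its intervals have length at least $\ell$. For $1\le D\le\lfloor N\rfloor$, let $\widehat{\mathcal R}(D)$ be the minimum of $\mathrm{RSS}/n$ over feasible partitions with $D$ intervals.

Over $\lceil f\lfloor N\rfloor\rceil\le D\le\lfloor N\rfloor$, regress $\widehat{\mathcal R}(D)$ by ordinary least squares on an intercept and
$$x_1=\frac1n\log\binom{n-1}{D-1},\qquad x_2=\frac Dn .$$
From the slopes $\widehat\beta_1,\widehat\beta_2$, set $\widehat c_j=(-\alpha\widehat\beta_j)_+$. The output $\widehat T$, with changes $\widehat t_1<\dots<\widehat t_{\widehat K}$, is a feasible minimizer of
$$\mathrm{RSS}(T)+\pi(K),\qquad \pi(K)=\widehat c_1\log\binom{n-1}K+\widehat c_2(K+1),$$
where $K$ is the number of changes in $T$. This is Algorithm 3 of Anonymous (2027) with the largest feasible $K_{\max}$. The experiments there use $\alpha=2$ and $f=0.6$.

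## 3 THEORETICAL ANALYSIS

### 3.1 Hilbert Space Formulation and Brownian Segmentation

**Assumption 1** *The numbers $0=\tau_0<\dots<\tau_{K^\star+1}=1$ and the laws $P_0,\dots,P_{K^\star}$ are fixed. The observations are independent, with law $P_k$ on the regime $(t_k^\star,t_{k+1}^\star]$, where $t_k^\star=\lfloor n\tau_k\rfloor$.*

Put $\theta_k=\tau_{k+1}-\tau_k$, $\bar P=\sum_k\theta_kP_k$, and $H=\iint\delta_w\otimes\nu_{w,z}\,\bar P(dw)\bar P(dz)$. Let $\|\cdot\|$ be the norm of $\mathcal H=L^2(H)$. In regime $k$, write $F_k=\mathbb EY_i$ and $\varepsilon_i=Y_i-F_k$, and let $\Sigma_k$ be the covariance operator of $\varepsilon_i$ on $\mathcal H$. Define
$$\sigma^2=\sum_k\theta_k\|\Sigma_k\|_{\rm HS}^2,\qquad\lambda=\max_k\|\Sigma_k\|_{\rm op}.$$

**Assumption 2** *We have $\sigma>0$, $\ell/\log n\to\infty$, and $N/\log n\to\infty$.*

Let $B$ be a Brownian motion in a separable Hilbert space, with trace-class covariance $\Sigma$. The *gain* of $I=(s,t]$ is $\Gamma(I)=\|B_t-B_s\|^2/(t-s)$. Let $V(L,D)$ be the largest total gain of a partition of $(0,L]$ into $D$ intervals of length at least one. Define
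$$G_\Sigma(u)=\sup_{D\ge1}\frac uD\,\mathbb EV(D/u,D)\quad(0<u<1),\qquad\omega(x)=\sqrt x\,\log^{3/4}(e/x).$$

**Theorem 1** *The function $G_\Sigma$ is bounded and concave, and so extends continuously to $[0,1]$. There are absolute constants $c,C>0$ such that, for every $\Sigma$ and $0<x\le1/2$,*
$$c\,\|\Sigma\|_{\rm HS}\,\omega(x)\le G_\Sigma(1-x)-(1-x)\operatorname{tr}\Sigma\le C\,\|\Sigma\|_{\rm HS}\,\omega(x).\tag{1}$$

**Remark 1** *A partition chosen without looking at the data gains $(1-x)\operatorname{tr}\Sigma$ per unit length on average, so (1) is the advantage of optimizing. The length constraint says that the slack $t_k-k$ of the boundaries is nondecreasing. Optimizing thus means choosing a monotone curve in a two-dimensional noise field, which is the link with matching.*

### 3.2 Limit of the Fitted Coefficients

Let
$$G(u)=\max\Big\{\sum_k\theta_kG_{\Sigma_k}(u_k):u_k\in[0,1],\ \sum_k\theta_ku_k=u\Big\}.$$
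This function is concave and continuous on $[0,1]$. Let $h(u)=-u\log u$, and let $h^\perp$ be its residual after projection onto the affine functions in $L^2[f,1]$. Define
$$c^\star=\alpha\,\frac{\int_f^1G\,h^\perp\,du}{\int_f^1(h^\perp)^2\,du}.$$

**Theorem 2** *Under Assumptions 1 and 2, the following hold for either weighting scheme.*

*(a) We have $c^\star>0$, $\mathbb P(\widehat c_2=0)\to1$, and*
$$c^\star-o_P(1)\le\widehat c_1\le c^\star+o_P(1)+O(K^\star\ell^3/n^2).$$
*In particular, $\widehat c_1\to c^\star$ in probability if $K^\star=0$ or $\ell=o(n^{2/3})$.*

*(b) With absolute implied constants,*
$$c^\star\asymp\alpha\,\sigma\,(1-f)^{-3/2}\log^{3/4}\frac e{1-f}.\tag{2}$$
*This holds for every $f\ge1/2$ when $K^\star=0$, and for every $f$ sufficiently close to one in general.*

**Remark 2** *If the loss were affine in $x_1,x_2$, the fitted slopes would not depend on $f$. Instead $c^\star$ diverges as $f\uparrow1$. Its scale is the Hilbert–Schmidt norm, rather than the trace or the largest eigenvalue. Condition (10) of Anonymous (2027), taken at $K=0$, requires $\widehat c_2>0$. It therefore fails with probability tending to one, and the guarantee in Theorem 4 of that paper becomes empty in this regime. The general inequality (9) there is unaffected.*

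### 3.3 Consistency of the Calibrated Procedure

**Theorem 3** *Suppose Assumptions 1 and 2 hold and $\|F_k-F_{k-1}\|>0$ for $1\le k\le K^\star$. Put $a=\liminf\log\ell/\log n$. If*
$$c^\star>24(1-a)\lambda,\tag{3}$$
*then $\mathbb P(\widehat K=K^\star)\to1$ and $\max_k|\widehat t_k-t_k^\star|=O_P(\log\log n)$.*

**Remark 3** *Theorem 2 verifies (3) in three situations.*

1. *If $a=1$, for example if $\ell=\lceil n/\log^2n\rceil$, then (3) holds for every model and every $(\alpha,f)$, including $(2,0.6)$.*
2. *For every model, every $\alpha$, and every admissible $\ell$, it holds once $f$ is close enough to one.*
3. *If $K^\star=0$, then $\lambda\le\sigma$. Hence there are absolute constants $f_0,a_0<1$ such that, for $\alpha=2$, it holds whenever $f\ge f_0$, and also whenever $f=0.6$ and $a\ge a_0$. One tuning then avoids false detections asymptotically for all laws and metric spaces covered by the assumptions.*

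The last conclusion has no analogue for fixed $\ell$.

**Theorem 4** *Fix $\ell\ge2$, $\alpha>0$, and $f\in(0,1)$. There is a law on a two-point space such that, for i.i.d. observations and either weighting scheme, $\mathbb P(\widehat K\ge1)\to1$.*

## 4 CONCLUSION

When slope regression is run up to saturation, it measures the curvature of a Brownian segmentation value. Near saturation that curvature comes from the length constraint, and its scale is the Hilbert–Schmidt norm of the noise covariance. This norm dominates the eigenvalue that controls spurious long segments. The calibration can therefore be consistent even though the affine approximation behind it is false.

## A TECHNICAL APPENDICES

### A.1 Proofs

#### A.1.1 Cited results

Besides the inequalities of Hoeffding, McDiarmid, and Bernstein, we use the following results.

**(T1) Gaussian facts.** A centered variable in the second Wiener chaos satisfies $\|\cdot\|_{\psi_1}\le C\|\cdot\|_{L^2}$. Of two centered Gaussian processes on a finite set, one whose increment variances are all larger has the larger expected maximum (Sudakov–Fernique).

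**(T2) Chaining** (Dirksen, 2015, Theorem 3.5). Suppose a separable process satisfies $\mathbb P\{|Z_s-Z_{s'}|>\sqrt y\,d_2(s,s')+y\,d_1(s,s')\}\le2e^{-y}$ for all $y\ge0$. For $y\ge1$, with probability at least $1-e^{-y}$,
$$\sup_s|Z_s-Z_{s_0}|\le C\{\gamma_2+\gamma_1+\sqrt y\operatorname{diam}(d_2)+y\operatorname{diam}(d_1)\}.$$
Here $\gamma_p=\inf\sup_s\sum_{j\ge0}2^{j/p}d_p(s,T_j)$, with the infimum over subsets satisfying $|T_0|=1$ and $|T_j|\le2^{2^j}$. Moreover, $\gamma_1\le C\int_0^\infty\log\mathcal N(d_1,\eta)\,d\eta$, where $\mathcal N$ is the covering number.

**(T3) Maximal inequality.** Let $S_j$ be the partial sums of i.i.d. centered Hilbert-valued variables of norm at most one, with covariance of operator norm at most $\lambda$. The exponential moment bound of Bousquet (2002), combined with Doob's inequality, gives
$$\mathbb P\Big\{\max_{j\le L}\|S_j\|>\sqrt L+\sqrt{2(L\lambda+2\sqrt L)y}+y/3\Big\}\le e^{-y}.$$

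**(T4) Invariance principle** (Kuelbs, 1973). The polygonal interpolation of $\ell^{-1/2}S_{\ell t}$ converges in law, uniformly on bounded intervals, to Brownian motion with the same covariance.

#### A.1.2 Proof of Theorem 1

In this subsection, $\sigma=\|\Sigma\|_{\rm HS}$ and the constants $c,C$ are absolute. Gains are taken over intervals of length at least one. Put $q(I)=\Gamma(I)-\operatorname{tr}\Sigma$. Diagonalizing $\Sigma$ gives
$$\mathbb E\,q(I)q(I')=2\sigma^2\frac{|I\cap I'|^2}{|I||I'|}.$$
Hence $\mathbb E\{q(I)-q(I')\}^2\le4\sigma^2|I\triangle I'|$, and (T1) yields
$$\|q(I)\|_{\psi_1}\le C\sigma,\qquad\|q(I)-q(I')\|_{\psi_1}\le C\sigma|I\triangle I'|^{1/2}.\tag{4}$$

**Lemma 1** *Let $\Theta(I)\ge0$ be random variables indexed by intervals $I=(s,t]\subset(0,L]$ of length at least one. Let $M_{ij}$ be their supremum over $\lfloor s\rfloor=i$, $\lfloor t\rfloor=j$. Suppose $\mathbb P\{M_{ij}>b(1+y)\}\le e^{-y}$ for all $i<j$ and $y\ge0$. Then, for $1\le p\le L$,*
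$$\mathbb E\sup_{\mathcal I}\sum_{I\in\mathcal I}\Theta(I)\le Cbp\log(eL/p),$$
*where $\mathcal I$ ranges over families of at most $p$ disjoint intervals. The hypothesis holds for $|q|$ with $b=C\sigma$, and for $\Gamma$ with $b=C\operatorname{tr}\Sigma$.*

*Proof.* Put $b_{ij}=b\{1+\log(L/p)+2\log(j-i)\}$. Then $\mathbb E(M_{ij}-b_{ij})_+\le b(p/L)(j-i)^{-2}$, and these bounds sum to at most $Cbp$.

A family of $p'\le p$ disjoint intervals has distinct pairs $(i,j)$, with $\sum(j-i)\le L$. By concavity of the logarithm, its thresholds sum to at most
$$bp\log(eL/p)+2bp'\log(L/p')\le3bp\log(eL/p).$$
The last assertion follows from (4), from (T2) on a unit square, and from $\sigma\le\operatorname{tr}\Sigma$. ∎

**Lemma 2** *The function $G_\Sigma$ is bounded and concave. If $L\to\infty$ and $D/L\to u\in(0,1)$, then $V(L,D)/L\to G_\Sigma(u)$ in mean.*

*Proof.* Boundedness is Lemma 1 with $p=L$. Write $u=\eta u_1+(1-\eta)u_2$ with $u_1,u_2\in(0,1)$, and fix a small $\delta>0$. Choose $(L_i,D_i)$ with $D_i/L_i=u_i$ and $\mathbb EV(L_i,D_i)\ge L_i\{G_\Sigma(u_i)-\delta\}$.

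Fill the fractions $(1-\delta)\eta$ and $(1-\delta)(1-\eta)$ of $(0,L]$ with blocks of these two types, each partitioned optimally. The remainder has length $\delta L+O(1)$ and must receive $\delta uL+o(L)$ intervals, which is possible. Gains are nonnegative, so the law of large numbers gives
$$V(L,D)/L\ge(1-\delta)\{\eta G_\Sigma(u_1)+(1-\eta)G_\Sigma(u_2)-\delta\}-o_P(1).$$
By definition, $\mathbb EV(L,D)\le LG_\Sigma(D/L)$. Taking $L=D/u$ proves concavity, and hence continuity. Taking $u_1=u_2=u$ then gives a lower bound in probability that matches the upper bound in expectation. Since $V\ge0$, convergence in mean follows. ∎

Let $\mathcal S_m=\{s:0\le s_0\le\dots\le s_m\le1\}$. For $s\in\mathcal S_m$, put
$$I_k(s)=(k-1+s_{k-1},\,k+s_k],\qquad Z(s)=\sum_{k=1}^mq(I_k(s)).$$

**Lemma 3** *For $y\ge1$, with probability at least $1-e^{-y}$,*
$$\sup_{\mathcal S_m}Z\le C\sigma\{\sqrt m\log^{3/4}(em)+\sqrt{my}+y\}.$$

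*Proof.* Terms whose indices $k$ have the same parity are independent. By (4) and Bernstein's inequality, $Z/(C\sigma)$ satisfies the hypothesis of (T2) with
$$d_2=\|s-s'\|_1^{1/2},\qquad d_1=\|s-s'\|_\infty^{1/2}.$$
The diameters are $\sqrt{m+1}$ and $1$, and Bernstein's inequality also bounds $Z(0)$ as required. It remains to bound $\gamma_1$ and $\gamma_2$.

Rounding down to multiples of $1/M$ gives a subset of $\mathcal S_m$ with $\binom{M+m+1}{m+1}$ elements and supremum error at most $1/M$. Taking $M=\lceil\eta^{-2}\rceil$ gives
$$\gamma_1\le C\int_0^\infty\Big\{\eta^{-2}\log(1+m\eta^2)+m\log\Big(1+\frac1{m\eta^2}\Big)\Big\}d\eta\le C\sqrt m .$$

For $\gamma_2$, a shift of the index shows that we may use sets with $\log|T_j|\le C2^j$. When $2^j>m$, use the grid with $M=\lceil me^{2^j/m}\rceil$. It satisfies $d_2(s,T_j)\le Ce^{-2^{j-1}/m}$, so these levels contribute at most $C\sqrt m$.

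For the remaining levels, draw the staircase from $(0,0)$ to $(1,1)$ with height $s_k$ above $[k/(m+1),(k+1)/(m+1)]$. Under the map $(z_1,z_2)\mapsto(z_1+z_2,z_2-z_1)$, it becomes the graph of a 1-Lipschitz function $\varphi_s$ on $[0,2]$ that vanishes at both ends. Comparing the areas between two such curves gives
$$\|s-s'\|_1\le2m\|\varphi_s-\varphi_{s'}\|_{L^2}.$$
Let $\varphi_s^{(i)}$ be the part of the sine series with frequencies in $[2^i,2^{i+1})$, and put $b_i=2^i\|\varphi_s^{(i)}\|_{L^2}$. Parseval's identity for $\varphi_s'$ gives $\sum_ib_i^2\le1$.

Fix $j$. For each $i\le j$ and each radius $\rho\in\{1,1/2,\dots,4^{-j}\}$, take a $4^{i-j}\rho$-net of the ball of radius $\rho$ in the $i$th frequency block. For a given $i$, these nets contain at most $(2j+1)(3\cdot4^{j-i})^{2^i}$ points in total. They approximate $\varphi_s^{(i)}$ within $4^{i-j}(2\|\varphi_s^{(i)}\|_{L^2}+4^{-j})$.

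Sums of one point from each block form a set of logarithmic size at most $C2^j$. Replace each sum by a nearest $\varphi_{s'}$, which at most doubles the error, and let $T_j$ consist of these $s'$. Then
$$e_j:=2^j\min_{s'\in T_j}\|\varphi_s-\varphi_{s'}\|_{L^2}\le C\Big(\sum_i2^{-|i-j|}b_i+2^{-j}\Big).$$
Young's convolution inequality gives $\sum_je_j^2\le C$. By Hölder's inequality,
$$\sum_{2^j\le m}2^{j/2}d_2(s,T_j)\le C\sqrt m\sum_{2^j\le m}\sqrt{e_j}\le C\sqrt m\log^{3/4}(em).\qquad∎$$

**Upper bound in (1).** Let $L=D/(1-x)$, $m=\lceil1/x\rceil$, and $A=C\sigma\sqrt m\log^{3/4}(em)$. For $C$ large enough, integrating the tail in Lemma 3 gives
$$\mathbb E\Big(\sup_{\mathcal S_{m'}}Z-A\Big)_+\le\sigma m^{-2},\qquad m'\le m.\tag{5}$$
For a partition with boundaries $t_0,\dots,t_D$, the slack $t_k-k$ is nondecreasing from $0$ to $xL$. Call an interval *exceptional* if the integer part of the slack increases across it. There are at most $xL$ exceptional intervals.

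The other intervals form at most $xL+1$ runs. Cut these runs into chains of at most $m$ intervals, using at most $2xL+1$ chains in total. Each chain is an integer translate of $(I_k(s))_{k\le m'}$ for some $m'\le m$ and $s\in\mathcal S_{m'}$. Different chains have different translations.

Bound each chain's sum of $q$ by $A$ plus its excess over $A$, and sum (5) over all translations and all $m'\le m$. Apply Lemma 1 to the exceptional intervals. This yields
$$\mathbb EV(L,D)-D\operatorname{tr}\Sigma\le(2xL+1)A+(L+1)\sigma/m+C\sigma xL\log(e/x).$$
Divide by $L$ and let $D\to\infty$. By Lemma 2, this proves the upper bound.

**Lower bound in (1).** Fix an integer $r\ge1$, and put $m=64^r$ and $\eta=1/(8\sqrt r)$.

*Step 1: a family of partitions.* A *cell* of level $j\in\{0,\dots,r-1\}$ is an interval $E=[i4^{-j},(i+1)4^{-j})\subset[0,1)$. Let $\psi_E$ be the tent supported on $E$ with slopes $\eta$ and $-\eta$. Its breakpoints lie on the grid $m^{-1}\mathbb Z$, so
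$$a_E:=\sum_k\psi_E(k/m)=m\eta16^{-j}/4 .$$
The values $a_{E'}$ of the strict descendants of $E$ sum to at most $a_E/3$.

Given signs $\zeta=(\zeta_E)$, start from $\phi_0(z)=z/2$. Call a cell of level $j$ *active* if the slope of $\phi_j$ on it lies in $[1/4,3/4]$, and set
$$\phi_{j+1}=\phi_j+\sum_{E\text{ active, level }j}\zeta_E\psi_E,\qquad s_k^\zeta=\phi_r(k/m).$$
Activity depends only on the signs of strict ancestors, and descendants of inactive cells are inactive. All slopes stay in $[1/8,7/8]$. Thus $s^\zeta\in\mathcal S_m$, with $s_0^\zeta=0$ and $s_m^\zeta=1/2$.

The derivatives of the tents are orthogonal, so $\int(\phi_j'-1/2)^2\le r\eta^2=1/64$. Consequently, for every $\zeta$, at least three quarters of the cells at each level are active.

*Step 2: a Gaussian bound.* For independent standard real Brownian motions $w_k$, we claim
$$\mathbb E\max_\zeta\sum_{k=1}^{m-1}w_k(s_k^\zeta)\ge c\sqrt m\,r^{3/4}.\tag{6}$$
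Take one independent standard normal variable $\chi(E,\zeta)$ for each cell $E$ and each sign pattern on $E$ and its ancestors. Put
$$\Xi_\zeta=\frac12\sum_{E\text{ active}}\sqrt{a_E}\,\chi(E,\zeta).$$
For two sign vectors, let $\mathcal E$ consist of the active cells on which they differ while agreeing on all strict ancestors. These cells are disjoint, and only they and their descendants contribute to $\Xi_\zeta-\Xi_{\zeta'}$. Therefore
$$\operatorname{Var}(\Xi_\zeta-\Xi_{\zeta'})\le\frac23\sum_{E\in\mathcal E}a_E\le\sum_{E\in\mathcal E}\Big(2a_E-\frac23a_E\Big)\le\|s^\zeta-s^{\zeta'}\|_1 .$$
The right side is the increment variance of the process in (6). By (T1), it suffices to bound $\mathbb E\max\Xi$ from below.

Choose the signs level by level, taking the larger of the two fresh normal variables at each active cell. This maximum has mean $\pi^{-1/2}$. Level $j$ therefore contributes at least $c\,4^j\sqrt{m\eta}\,4^{-j}$ in expectation. Summing over the $r$ levels proves (6).

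*Step 3: the linear part of the gain.* For $s=s^\zeta$, the interval $I_k(s)$ contains the *core* $(k-1/2,k]$. Let $\xi_k$ be the increment of $B$ over the core. Let $R_k(s)$ be its increment over the rest $I_k'(s)$ of the interval. Expanding squares gives
$$\sum_{k=1}^m|I_k(s)|\,q(I_k(s))=Z_0+\mathcal L(s)+Q(s),$$
where $Z_0$ is centered and does not depend on $\zeta$, and
$$\mathcal L(s)=2\sum_{k=1}^{m-1}\langle\xi_k-\xi_{k+1},B_{k+s_k}-B_k\rangle,\qquad Q(s)=\sum_{k=1}^m\big(\|R_k(s)\|^2-\mathbb E\|R_k(s)\|^2\big).$$
The process $\mathcal L$ has the law of $\sum_kv_kw_k(s_k)$, where the $w_k$ are independent of $\xi$ and
$$v_k^2=4\langle\Sigma(\xi_k-\xi_{k+1}),\xi_k-\xi_{k+1}\rangle.$$
The $v_k\ge0$ are identically distributed, with $\mathbb Ev_k^2=4\sigma^2$ and $\mathbb Ev_k^4\le3(\mathbb Ev_k^2)^2$. Hölder's inequality gives $\mathbb Ev_k\ge\sigma$. Jensen's inequality conditional on the $w_k$, followed by (6), yields
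$$\mathbb E\max_\zeta\mathcal L(s^\zeta)\ge c\sigma\sqrt m\,r^{3/4}.$$

*Step 4: the quadratic part at the maximizer.* Let $\widehat s$ maximize $\mathcal L$ over the family. Represent the increments outside the cores by a standard Hilbert-valued white noise $\mathbf w$, independent of $\xi$.

On a cell of level $r-1$, the function $\phi_r$ depends on only $r$ signs. Hence, given $\xi$, all the $\mathcal L(s^\zeta)$ are functions of $\Pi\mathbf w$, for an orthogonal projection $\Pi$ of rank at most $4^{r-1}2^r\le\sqrt m$.

The variable $Q(s)$ is the centered quadratic form in $\mathbf w$ of the nonnegative operator
$$A_s=\sum_k\big(\mathbf 1_{I_k'(s)}\otimes\mathbf 1_{I_k'(s)}\big)\otimes\Sigma.$$
The sets $I_k'(s)$ are disjoint and have measure at most one, so $\|A_s\|_{\rm op}\le\sigma$. For each $s$ in the family,
$$\mathbb E[Q(s)\mid\xi,\Pi\mathbf w]=\langle\Pi\mathbf w,A_s\Pi\mathbf w\rangle-\operatorname{tr}(\Pi A_s\Pi)\ge-\sigma\sqrt m .$$
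Since $\widehat s$ is a function of $(\xi,\Pi\mathbf w)$, we obtain $\mathbb EQ(\widehat s)\ge-\sigma\sqrt m$.

*Step 5: conclusion.* We have $\sum_k(|I_k|-1)=1/2$. By Lemma 1 with $p=1$, removing the factors $|I_k|$ costs at most $C\sigma\log(em)$ in expectation. Therefore
$$\mathbb EV(m+\tfrac12,m)-m\operatorname{tr}\Sigma\ge\sigma\{c\sqrt m\,r^{3/4}-\sqrt m-C\log(em)\}.$$
This proves the lower bound at $x_r=1/(2\cdot64^r+1)$ for all $r$ above an absolute constant. The middle expression in (1) is concave and nonnegative on $(0,1)$, and $x_r/x_{r+1}\le64$. The bound thus extends to all $0<x\le1/2$, with a smaller $c$. ∎

#### A.1.3 Proof of Theorem 2

Constants may now depend on the model, $\alpha$, and $f$, unless we call them absolute. For an index interval $J$ inside one regime, put
$$U(J)=\frac1{|J|}\Big\|\sum_{i\in J}\varepsilon_i\Big\|^2,\qquad\widehat U(J)=\frac1{|J|}\Big\|\sum_{i\in J}\varepsilon_i\Big\|_n^2 .$$

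**Lemma 4** *The following hold for intervals inside a regime.*

*(i) For every window $\mathcal W$ of at most $L$ consecutive indices, $\mathbb E\exp\{c\max_{J\subset\mathcal W}|J|U(J)/L\}\le2$. The same holds for $\widehat U$.*

*(ii) With probability tending to one, every $J$ satisfies $U(J)+\widehat U(J)\le C\log n$ and*
$$|\widehat U(J)-U(J)|\le C\log n\,\Big(|J|/n+\sqrt{\log n/n}\Big).$$

*(iii) We have $\max\widehat U(J)=O_P(\log\log n)$, where the maximum is over intervals that have length at least $n/\log n$ or lie within distance $|J|$ of an endpoint of their regime.*

*(iv) For $\Lambda>24\lambda$, we have $\sup_{\mathcal J}\sum_{J\in\mathcal J}e^{U(J)/\Lambda}=O_P(N)$, where $\mathcal J$ ranges over disjoint families of intervals of length at least $\ell$.*

*Proof.* (i) At a fixed $(w,t)$, Hoeffding's maximal inequality gives the scalar version. As in Anonymous (2027), condition on the pair $(X_m,X_r)$ defining an empirical anchor and radius. This freezes at most two summands, each bounded by one, so the scalar version persists. Move the maximum inside the integral and apply Jensen's inequality for $H$ or $H_n$.

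(ii) The first assertion follows from (i) by a union bound. For the second, put
$$\Psi_J(w,z)=\frac1{|J|}\int\Big(\sum_{i\in J}\varepsilon_i(w,t)\Big)^2\nu_{w,z}(dt).$$
Then $\widehat U(J)=n^{-2}\sum_{m,r}\Psi_J(X_m,X_r)$ and $U(J)=\iint\Psi_J\,d\bar P\,d\bar P$.

Truncate $\Psi_J$ at $b=C\log n$. By the scalar bound in (i), this changes each quantity by at most $n^{-5}$ in expectation. With probability tending to one, all the changes are then at most $1/n$.

Now condition on $(X_i)_{i\in J}$. The truncated empirical average has bounded differences $2b/n$ in the other observations. Its conditional mean differs from the truncated population integral by at most $Cb|J|/n$. This allows for pairs meeting $J$, diagonal pairs, and rounding of the regime lengths. McDiarmid's inequality and a union bound over $J$ finish the proof.

(iii) Using dyadic lengths, choose $O(\log n)$ windows so that each such $J$ lies in one of length at most $C|J|$. Apply (i) and a union bound.

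(iv) For $L=2^j\ell\le n$, intersect the windows $(iL,(i+3)L]$ with the regimes. There are $O(N)$ such windows in total. Every $J$ with $L\le|J|<2L$ lies in a window of scale $L$, and each window holds at most three disjoint such intervals.

Let $M$ be the largest $U(J)$ of this scale in a given window. Each interval sum is a difference of two partial sums. Since $\ell/\log n\to\infty$, (T3) gives, uniformly for $y=O(\log n)$,
$$\mathbb P\Big\{\sqrt M>2\sqrt3+\sqrt{(24\lambda+o(1))y}\Big\}\le e^{-y}.$$
Thus $\mathbb E\exp\{\min(M,C\log n)/\Lambda\}$ is bounded. Sum over the windows, then apply Markov's inequality and (ii). ∎

Let $T^\star$ be the true partition. The *pieces* of $T$ are the intervals of the common refinement $T\vee T^\star$. Then
$$\mathrm{RSS}(T)=\sum_i\|\varepsilon_i\|_n^2-\sum_{\text{pieces }J}\widehat U(J)+\mathcal B(T),\tag{7}$$
where $\mathcal B(T)=\mathrm{RSS}(T)-\mathrm{RSS}(T\vee T^\star)\ge0$. Put $\widehat V(D)=\sum_i\|\varepsilon_i\|_n^2-n\widehat{\mathcal R}(D)$ and $u_D=D/N$.

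**Lemma 5** *On the fitted range,*
$$\widehat V(D)/N=G(u_D)+e_D-z_D,\qquad N^{-1}\sum_D|e_D|=o_P(1).$$
*Here $0\le z_D\le C\ell/N$, and $z_D=0$ except for the last $K^\star$ values of $D$.*

*Proof.* First consider regime $k$, of length $n_k=\ell N_k$. Let $V_k(D)$ be the largest value of $\sum U(J)$ over its feasible partitions into $D$ intervals. The map $(s,t]\mapsto(\lfloor\ell s\rfloor,\lfloor\ell t\rfloor]$ sends the partitions defining $V(N_k,D)$ onto these partitions.

Fix an integer $b$, and extend the i.i.d. sequence beyond the regime when needed. By (T4) and Skorokhod representation, we can couple it with Brownian motion on $(0,b]$ so that $\sup|U-\Gamma|\to0$ over corresponding intervals. Lemma 4(i) gives uniform integrability, so this convergence also holds in mean.

Use independent copies of the coupling on consecutive blocks. At most $N_k/b$ intervals of a partition cross block boundaries. Lemma 1 applies to their gains in both models, using Lemma 4(i) for $U$. Hence
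$$\mathbb E|V_k(D)-V(N_k,D)|/N_k\le o(1)+C\log(eb)/b .$$
Letting $b\to\infty$ and using Lemma 2 gives
$$V_k(D)/N_k\to G_{\Sigma_k}(u)\ \text{ in probability whenever }D/N_k\to u\in(0,1).\tag{8}$$

Suppose $D/N_k\in[v-\delta,v]$ with $v\le1$. Append $\lceil3\delta n_k\rceil$ independent observations. Any feasible partition with $D$ intervals then extends to one with $\lceil(v+\delta)N_k\rceil$ intervals, without reducing its gain. Apply (8) to the extended sequence for finitely many $v$, and let $\delta\downarrow0$. Uniform continuity gives
$$\max_D\{V_k(D)/N_k-G_{\Sigma_k}(D/N_k)\}\le o_P(1).\tag{9}$$

Now consider the whole sample. By Lemma 4(ii), replacing $\widehat U$ by $U$ in (7) costs $o_P(N)$, uniformly over feasible $T$. Only the first and last pieces of a regime can be shorter than $\ell$. Merging these with their neighbors changes the count by $O(1)$ and the gain by $O_P(\log n)$. Thus (9) gives
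$$\max_D\{\widehat V(D)/N-G(u_D)\}\le o_P(1).$$
If $u_D\to u\in(0,1)$, choose a nearly optimal allocation with all $u_k\in(0,1)$ and use partitions containing the true changes. Then (8) gives the matching lower bound in probability.

Partitions containing the true changes exist for every fitted $D\le\sum_k\lfloor N_k\rfloor$, and this sum is at least $\lfloor N\rfloor-K^\star$. For these $D$, (7) gives $\widehat V(D)\ge0$. For larger $D$, every segment has length at most $(K^\star+1)\ell$. At most $K^\star$ segments cross a change, and each has residual sum of squares at most its length. Hence $\widehat V(D)\ge-C\ell$.

Set $z_D=(-\widehat V(D))_+/N$. Then $e_D\ge-\max G$ and $\max_De_D\le o_P(1)$. Also $e_D\to0$ in probability whenever $u_D\to u<1$. Bounded convergence, applied to the negative parts, completes the proof. ∎

**A curvature formula for $c^\star$.** Define $W$ on $[f,1]$ by $W''=-h^\perp$ and $W(f)=W'(f)=0$. Orthogonality to affine functions gives $W(1)=W'(1)=0$, and we have $W''''=1/u$.

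A smooth function with these four boundary conditions and a nonnegative fourth derivative is nonnegative. Indeed, its second derivative is convex. The function is therefore convex on two outer intervals, where the boundary conditions make it nonnegative, and concave between them.

Apply this comparison with $W_0(u)=(u-f)^2(1-u)^2/24$, for which $W_0''''=1$. It gives $W_0\le W\le W_0/f$. Let $\mu=-G''$, a nonnegative measure. Two integrations by parts give
$$c^\star=\alpha\,\frac{\int_{(f,1)}W\,d\mu}{\int_f^1(h^\perp)^2\,du},\qquad\int_f^1(h^\perp)^2\,du=\int_f^1\frac{W(u)}u\,du.\tag{10}$$
The boundary terms vanish because $(1-u)G'(u)$ is bounded near one.

**Proof of (b) and of $c^\star>0$.** We first find a function $g$, differing from $G(1-\cdot)$ by an affine function, such that
$$c\sigma\omega(x)\le g(x)\le C\sigma\omega(x)\tag{11}$$
with absolute constants. If $K^\star=0$, Theorem 1 provides it for all $x\le1/2$.

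In general, take $g(x)=G(1-x)-G(1)$ and let $x$ be small. Write $u_k=1-x_k$ and $\sigma_k=\|\Sigma_k\|_{\rm HS}$, so that $\sum_k\theta_kx_k=x$. The trace terms contribute between $-x$ and $0$. Since $\omega^2$ is concave, Cauchy–Schwarz gives $\sum_k\theta_k\sigma_k\omega(x_k)\le\sigma\omega(x)$. The choice $x_k=x\sigma_k^2/\sigma^2$ attains $(1+o(1))\sigma\omega(x)$. Thus Theorem 1 gives (11) for all small $x$.

In particular, $g(0)=0$ and $g(x)/x\to\infty$. Hence $G$ is not affine on $(f,1)$, and (10) gives $c^\star>0$.

Let $\epsilon=1-f\le1/2$, and suppose (11) holds on $(0,\epsilon]$. Then $\int(h^\perp)^2\asymp\epsilon^5$. Cauchy–Schwarz in the definition of $c^\star$ gives $c^\star\le C\alpha\sigma\omega(\epsilon)\epsilon^{-2}$.

For the reverse bound, note that $\sqrt s\,\omega(\epsilon)\le\omega(s\epsilon)\le\omega(s)\omega(\epsilon)$ for $0<s\le1$. Choose absolute constants $0<s'<s<1/2$ with $c/(2\sqrt s)\ge2C+1$ and $C\omega(s')\le c\sqrt s/2$. Concavity and (11) give
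$$g'_+(s'\epsilon)\ge\frac{g(s\epsilon)-g(s'\epsilon)}{s\epsilon}\ge(2C+1)\frac{\sigma\omega(\epsilon)}\epsilon,\qquad g'_-(\epsilon/2)\le\frac{g(\epsilon/2)}{\epsilon/2}\le2C\frac{\sigma\omega(\epsilon)}\epsilon .$$
So $\mu$ gives mass at least $\sigma\omega(\epsilon)/\epsilon$ to $\{s'\epsilon<1-u<\epsilon/2\}$. On this set, $W$ is at least an absolute multiple of $\epsilon^4$. Substitution in (10) proves (2).

**Proof of (a).** By Stirling's formula, on the fitted range,
$$\ell x_2=u_D,\qquad\ell x_1=(1+\log\ell)u_D+h_n(u_D),\qquad h_n-h=O(1/\ell+\log n/N).$$
Also $\ell\widehat{\mathcal R}(D)$ equals $-\widehat V(D)/N$ plus a term independent of $D$. In the regression of this response on $1,u,h_n$, the coefficient of $h_n$ is $\widehat\beta_1$. The coefficient of $u$ is $\widehat b=\widehat\beta_2+(1+\log\ell)\widehat\beta_1$.

The normalized Gram matrices converge to that of $1,u,h$ in $L^2[f,1]$, which is nonsingular. The regression weights, multiplied by $N$, therefore converge uniformly. For $\widehat\beta_1$ their limit is $\kappa=h^\perp/\int(h^\perp)^2$.

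The function $h^\perp$ is strictly concave, and orthogonality forces it to change sign twice. Hence $\kappa(1)<0$. Put $\bar z=N^{-1}\sum_Dz_D$, so that $0\le\bar z\le CK^\star\ell^3/n^2$. Lemma 5 yields
$$-\widehat\beta_1=c^\star/\alpha+o_P(1)+\{|\kappa(1)|+o(1)\}\bar z,\qquad\widehat b=O_P(1)(1+\bar z).$$
This proves the bounds on $\widehat c_1$. Since $c^\star>0$ and $\log\ell\to\infty$, it also shows that $\widehat\beta_2=\widehat b-(1+\log\ell)\widehat\beta_1$ is positive with probability tending to one. On that event $\widehat c_2=0$. ∎

#### A.1.4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Choose $\Lambda>24\lambda$ and $\delta>0$ with $(1-a)\Lambda+3\delta<c^\star$. We first show that the following two statements hold with probability tending to one.

(A) In every disjoint family of within-regime intervals of length at least $\ell$, the $j$th largest value of $\widehat U$ is at most $(c^\star-2\delta)\log(n/j)$.

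(B) For $1\le j\le N$, we have $\pi(K^\star+j)-\pi(K^\star+j-1)\ge(c^\star-\delta)\log(n/j)$.

Throughout, $\log(n/j)\ge\log\ell\to\infty$. The increment in (B) is at least $\widehat c_1\log\{(n-K^\star-j)/(K^\star+j)\}$, so (B) follows from Theorem 2.

For (A), consider the $j$ intervals with the largest gains. If at least half have length at least $n/\log n$, then $j\le2\log n$, and Lemma 4(iii) suffices. Otherwise at least half satisfy $\widehat U\le U+C$, by Lemma 4(ii). Lemma 4(iv) then bounds the $j$th gain by $\Lambda\log(N/j)+O_P(1)$, uniformly. Since $\log(N/j)\le(1-a+o(1))\log(n/j)$, this proves (A).

Comparing $\widehat T$ with $T^\star$ in (7) gives
$$\mathcal B(\widehat T)+\pi(\widehat K)-\pi(K^\star)\le\sum_{\text{pieces }J}\widehat U(J).\tag{12}$$
Put $m=(\widehat K-K^\star)_+$. There are at most $m+2K^\star+1$ pieces, and at most $2K^\star$ of them are shorter than $\ell$. Apply (A) to at most $m$ pieces and Lemma 4(ii) to the remaining $O(1)$ pieces. With (B) and Theorem 2, this gives
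$$\mathcal B(\widehat T)\le\pi(K^\star)+C\log n=O_P\{(1+\ell^3/n^2)\log n\}=o_P(\ell).$$

Let $r_k$ be the distance from $t_k^\star$ to the boundaries of $\widehat T$, including $0$ and $n$. If $r_k>0$, the two pieces $J,J'$ adjacent to $t_k^\star$ lie in one estimated segment and have lengths at least $cr_k$. Hence
$$\mathcal B(\widehat T)\ge\frac{|J||J'|}{|J|+|J'|}\|\bar Y_J-\bar Y_{J'}\|_n^2\ge\frac{cr_k}4\|F_k-F_{k-1}\|_n^2-\widehat U(J)-\widehat U(J').$$
By bounded differences, $\|F_k-F_{k-1}\|_n\to\|F_k-F_{k-1}\|>0$ in probability. With Lemma 4(iii), we obtain
$$r_k\le C\mathcal B(\widehat T)+O_P(\log\log n).\tag{13}$$
Thus, with probability tending to one, each true change has its own estimated change within distance $\ell$. Call these estimates *matched*. In particular $\widehat K\ge K^\star$, and exactly $m$ estimates are unmatched.

There are $O(1)$ pieces with an endpoint at a true boundary or a matched estimate. Each either touches a true boundary or has length at least $\ell$ and lies within $\ell$ of one. Lemma 4(iii) therefore applies to all of them. Every other piece is a full segment starting at an unmatched estimate, so there are at most $m$ such pieces. Returning to (12) and using (A) and (B), we find
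$$\mathcal B(\widehat T)+\delta\sum_{j=1}^m\log(n/j)\le O_P(\log\log n).$$
Hence $\mathbb P(m=0)\to1$, and (13) gives the localization bound. ∎

**Proof of Theorem 4.** Take $\Omega=\{0,1\}$ and $X_i\sim\mathrm{Bernoulli}(p)$, with $p$ small and fixed. Once both values occur, $\mathrm{RSS}$ is a positive multiple of the ordinary residual sum of squares. Rescaling the loss does not change the selected partition, so we may take
$$\mathrm{RSS}(T)=S-\sum_{J\in T}S_J^2/|J|,\qquad S_J=\sum_{i\in J}X_i,\quad S=\sum_{i=1}^nX_i .$$

Extend the sequence in both directions, and let $M_i$ be the larger of the two quantities $\sup_{r\ge1}r^{-1}\sum_{j=1}^rX_{i\pm j}$. Every feasible partition satisfies
$$\sum_JS_J^2/|J|\le S/\ell+\sum_iX_iM_i .$$
The variable $M_i\le1$ is independent of $X_i$, and the maximal ergodic inequality gives $\mathbb P(M_i>y)\le2p/y$. By the ergodic theorem, the last sum is at most $Cnp^2\log(1/p)$ with probability tending to one.

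Conversely, divide the sample into $\lfloor N\rfloor$ blocks of length $\ell$, adding the remainder to the last block. Delete boundaries between all-zero blocks until $D$ segments remain. At most $2S$ boundaries cannot be deleted. If $p<f/(2\ell)$, this construction reaches every fitted $D$ with probability tending to one, and it gives $\sum_JS_J^2/|J|\ge S/\ell-2$.

The fitted responses therefore differ from a constant by at most $Cp^2\log(1/p)$. The regressors converge to $1$, $v$, and the binary entropy of $v$, for $v\in[f/\ell,1/\ell]$. These functions are linearly independent. Thus, with probability tending to one,
$$\widehat c_1+\widehat c_2\le C'p^2\log(1/p),$$
where $C'$ depends only on $\ell$, $\alpha$, and $f$.

Put $r=\lfloor\log n/\{2\log(1/p)\}\rfloor$. Since $p^r\ge n^{-1/2}$, the middle third of the sample contains $r$ consecutive ones with probability tending to one. Isolating them is feasible for large $n$. Compared with the one-segment partition, it reduces $\mathrm{RSS}$ by at least $r(1-S/n)^2\ge r/2$. It increases the penalty by at most $2C'p^2\log(1/p)\log n$. For sufficiently small $p$ the reduction is larger, so $K=0$ is not selected. ∎

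### A.2 Limitations and Future Work

The statistical results are asymptotic, with fixed laws and a fixed number of changes, and we report no simulations. The constants in (1) and (2) are absolute but have not been evaluated, and condition (3) is only sufficient. In particular, we do not decide whether $(\alpha,f)=(2,0.6)$ avoids false detections for every law when $\ell$ grows slowly.
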